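# The Price of Decentralization in Adversarial Multiplayer Bandits without Collision Information or Shared Randomness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gan [7] recently showed that $m$ players who share $K>m$ adversarial arms for $T$ rounds can achieve regret $\widetilde O(m^{3/2}\sqrt{KT})$ with neither collision information nor shared randomness, and asked whether the polynomial loss in $m$ relative to a central learner is necessary. We show that a polynomial loss is unavoidable. With $K=m+1$ arms, a central learner has regret $O(\sqrt{T\log m})$, but every decentralized strategy has regret $\Omega(T)$ until $T$ reaches order $m$. The adversary forges collisions for many players at once, and chooses its forgeries by a Nash equilibrium.

A new strategy with regret $\widetilde O(\sqrt{mT})$ shows that this threshold is tight. More generally, over all horizons and all $K\le m^2$, the worst ratio of decentralized to centralized minimax regret is $\sqrt m$, up to logarithms. With shared randomness, linear regret ends after $\widetilde O(\sqrt m)$ rounds. Hence no public table can replace shared randomness without a polynomial loss, even against an oblivious adversary.

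## 1 Introduction

Suppose that $m$ radios share $m+1$ channels, so that their only real decision is which channel to leave idle. A central controller learns a good choice after about $\log m$ rounds. How long do the radios need on their own, if a collision and a dead channel look the same?

This is the adversarial multiplayer bandit problem of Bubeck, Li, Peres and Sellke [4], who asked for lower bounds in the model with neither collision information nor shared randomness [4, Section 2.5]. Gan [7] disproved their conjectured $T^{2/3}$ bound with a strategy whose regret is $O(m^{3/2}\sqrt{KT}\log^2(KmT))$. In that strategy, a privately chosen row of a public table takes the place of shared randomness. This left open whether decentralization has any polynomial cost, and whether shared randomness has any polynomial benefit. We show that both do.

**Theorem (informal).** *With one spare arm, the players need $\widetilde\Theta(m)$ rounds to make their average regret a small constant. With shared randomness, $\widetilde O(\sqrt m)$ rounds suffice.*

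| Setting ($K=m+1$, oblivious rewards) | Regret | Linear regret lasts |
|---|---|---|
| Central learner [14] | $O(\sqrt{T\log m})$ | $O(\log m)$ rounds |
| No collision information, shared randomness (**Theorem 3**) | $\widetilde O(m^{1/12}T^{5/6})$ | $\widetilde O(\sqrt m)$ rounds |
| Neither resource [7] | $\widetilde O(m^2\sqrt T)$ | $\widetilde O(m^4)$ rounds |
| Neither resource (**Theorem 2**) | $\widetilde O(\sqrt{mT})$ | $\widetilde O(m)$ rounds |
| Neither resource (**Theorem 1**) | $\Omega(\min\{T,m\})$ | $\Omega(m)$ rounds |

### 1.1 Model and main results

Let $2\le m<K$, and put $s=K-m$ and $k=\min\{m,s\}$. The players have labels $0,\ldots,m-1$ and know $m,K,T$. An adversary who knows their strategy fixes $r\in[0,1]^{T\times K}$. In round $t$, player $i$ picks an arm $A_{i,t}$ using its private randomness and its own past observations. It receives and observes
$$Y_{i,t}=r_t(A_{i,t})\,\mathbf 1\{A_{j,t}\ne A_{i,t}\text{ for all }j\ne i\}.$$
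The regret is
$$\max_{|S|=m}\sum_t\sum_{a\in S}r_t(a)-\mathbb E\sum_{t,i}Y_{i,t}.$$

Write $R^{\rm dec}$ for the minimax regret. Write $R^{\rm sh}$ for its value when the players also share a random string hidden from the adversary. Write $R^{\rm cen}$ for its value when one learner picks and observes all $m$ arms. The notation $\widetilde O$ hides powers of $\log(KT)$.

**Theorem 1 (Main result).** *If $T\le10^{-5}m/s$, every strategy has regret greater than $T/20$ on some matrix $r\in\{0,1\}^{T\times K}$.*

**Theorem 2 (Matching strategy).** *For all $m,K,T$,*
$$R^{\rm dec}=\widetilde O\big(k\sqrt{KT}+K^2/m\big).$$
*The second term can be omitted when $K\le m^2$.*

**Theorem 3 (Shared randomness).** *If $K=m+1$, then $R^{\rm sh}=\widetilde O(m^{1/12}T^{5/6})$.*

**Corollary 4.** *For all $K\le m^2$ and all $T$, we have $R^{\rm dec}/R^{\rm cen}=\widetilde O(\sqrt m)$. For $K=m+1$ and $T=m$,*
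$$R^{\rm dec}/R^{\rm cen}=\Omega\big(\sqrt{m/\log m}\big),\qquad R^{\rm dec}/R^{\rm sh}=\widetilde\Omega(m^{1/12}).$$

*Proof.* For $K\ge2m$, $R^{\rm cen}=\Theta(\min\{mT,\sqrt{mKT}\})$ [2, 8]. For $K<2m$, $R^{\rm cen}=O(s\sqrt{T\log(K/s)})$ [14, Theorem 3]. In the latter case also $R^{\rm cen}=\Omega(s\sqrt T)$: use independent fair bits, and let the comparator omit the worse arm from each of $s$ disjoint pairs.

The first claim follows from Theorem 2 and the trivial bound $R^{\rm dec}\le kT$. For the second, apply Theorem 1 to the first $\lfloor10^{-5}m\rfloor$ rounds, set later rewards to zero, and compare with the centralized bound and Theorem 3. ∎

**Remarks.**

1. *Generality.* Theorem 1 allows arbitrary public tables, unlimited computation and any use of deliberate collisions.
2. *The question in [7].* The factor $m$ in that paper compares its bound with the centralized rate for $K\ge2m$. Corollary 4 lowers the factor to $\sqrt m$ for all $K\le m^2$, and shows that no smaller power holds on this whole range. The hard instances have few spare arms. We prove no separation for $K\ge2m$.
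3. *Logarithms.* Theorem 2 has a larger power of the logarithm than [7]. We make no claim about its computational cost.

### 1.2 Why linear regret is unavoidable

Independent players who fill almost all arms cannot randomize much without colliding. So nearly every player has a predictable *track*, which it follows while its rewards are positive. To leave a bad arm idle, the team must move the player whose track lies on that arm.

The adversary can put zeros along a known track, and so reproduce any signal that teammates might send. It can do this for a constant fraction of the players simultaneously. If a signal could make a typical player leave its track, forged signals should then cause far too many collisions.

There is a loophole. The deceived players might all go to the same few arms at the same few times, where their collisions cost little. Moreover, these destinations depend on the forgery. A fixed-point argument gives one small set of destinations that works for all forgeries. The adversary zeroes the rounds containing them. In the remaining rounds, nothing can move a typical player.

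### 1.3 Related work

**Lower bounds.** To our knowledge, the centralized bound was the only known lower bound for this model with oblivious rewards. Linear regret against *adaptive* adversaries is proved in [4, Proposition 3]. That proof uses a dichotomy between predictability and collisions, of which Lemma 5 is a many-player version. In stochastic models, signaling through collisions circumvents earlier proposed separations [3]. Wang et al. [13] prove a communication lower bound linear in the number of agents for distributed bandits without collisions. Impersonating a sender is the classical symmetrization attack on arbitrarily varying channels [6].

**Strategies.** We take three ideas from [7]: sending words by hashed collisions, measuring delay in positive rewards, and a handshake that first narrows a private identifier to a short list. Replacing shared randomness by a table goes back to Ahlswede [1] and Newman [12]. Epidemic broadcast under jamming appears in [5]. We also use systematic sampling [9] and counters in the style of Morris [10].

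## 2 Overview of the strategy and conventions

The strategy for Theorem 2 has three parts.

- **Learning.** Player $0$, the *coordinator*, issues a plan to the other players, the *followers*, every $\sqrt{KT}$ rounds. Some players receive two arms and adapt between them alone. Their gain cancels the quadratic loss caused by updating so rarely.
- **Communication.** Players exchange plans while following a shared random assignment of arms. They cannot agree on an exact time to stop, so they reduce the frequency of communication rounds gradually.
- **Initialization.** The index of a table row spreads by gossip, as players meet on arms where they have recently seen a reward.

**Vocabulary.** We may assume binary rewards. Indeed, each player can replace its observation $Y$ by a private Bernoulli$(Y)$ bit. At most one player observes any given reward, so this has the law of a run on a random binary matrix with mean $r$. The expected reward of each fixed comparator is unchanged.

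A *cell* is a pair $(a,t)$. It is *lit* if $r_t(a)=1$ and *dark* otherwise. A lit cell is *collected* if exactly one player plays it, and *wasted* otherwise. Regret is at most the expected number of wasted cells, with equality if $s$ arms are always dark. Put $\bar r_t=K^{-1}\sum_a r_t(a)$. The *mass* of a set of rounds is the sum of $\bar r_t$ over it.

For the upper bounds, put $N=KT$ and $L=\lceil\ln^2N\rceil$, and assume that $N$ exceeds an absolute constant. A probability is *negligible* if it is $O(N^{-C})$ for every fixed $C$, and *w.h.p.* means outside a negligible event. We apply Chernoff bounds to adapted indicators whose conditional means have deterministic bounds. A union bound over intervals of rounds allows random starting times.

**Open problems.** Is there a polynomial separation for $K\ge2m$? Can the term $K^2/m$ always be removed? For $K=m+1$, what is the minimax regret at horizons well above $m$?

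**Organization.** Section 3 proves Theorem 1. Sections 4–6 construct the three parts of the strategy, and Section 7 proves Theorem 2. Section 8 proves Theorem 3.

## 3 The lower bound

Put $\varepsilon=10^{-5}$ and assume $sT\le\varepsilon m$. Suppose that some strategy has regret at most $R=T/20$ on every binary matrix. View player $i$ as a deterministic function of its past observations and an independent seed $\omega_i$.

### 3.1 Predictable tracks

A *track* is a set of cells with one cell in each round.

**Lemma 5 (Tracks).** *There are a set $P$ of at least $0.99m$ players and pairwise disjoint tracks $(\gamma_i)_{i\in P}$ such that each $i\in P$, when fed only the observation $1$, follows $\gamma_i$ with probability at least $0.99$.*

*Proof.* Define $\gamma_i$ recursively. Its next cell is a most likely choice of player $i$, given that the player has so far followed $\gamma_i$ and observed only ones.

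Run the strategy on the all-one matrix. For an action vector $A$, let $C(A)$ count the colliding players. Then $\sum_t\mathbb E\,C(A_t)\le R$.

Condition on all actions before round $t$. These determine all observations, so the conditioning restricts each seed separately. The next actions are therefore independent, and the law of each depends only on that player's history. Let $A,A'$ be independent copies of the next action vector.

If $A_i'\ne A_i$, then either another player uses the arm $A_i'$ in $A$, or that arm is empty in $A$. The expected number of players of the first kind is $\mathbb E\,C(A)$. At most $s+C(A)$ arms are empty in $A$, so at most $s+C(A)+C(A')$ players are of the second kind. Thus
$$\sum_i\Big(1-\max_a\Pr(A_i=a)\Big)\le\sum_i\Pr(A_i\ne A_i')\le s+3\,\mathbb E\,C(A).$$

Say that a player *fails* if it ever collides or leaves its track. Consider each player's first failure and sum over rounds. The expected number of failing players is at most $sT+4R\le2\varepsilon m$.

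Let $P$ consist of the players whose failure probability is at most $0.01$. It omits at most $200\varepsilon m$ players. Any two members of $P$ both succeed with positive probability, so their tracks are disjoint. ∎

### 3.2 One small set for all forgeries

A *script* is a string $v\in\{0,1\}^T$. In a *rehearsal* with script $v$, player $i\in P$ runs alone. In round $t$ it is fed $v_t$ if it is on its track, and $0$ otherwise. For a set $Z$ of cells, let $\operatorname{esc}_i(v,Z)$ be the probability that the rehearsal visits a cell outside $\gamma_i\cup Z$.

**Lemma 6 (Confinement).** *There are a set $Z^*$ of at most $10R$ cells and a set $P'\subseteq P$ with $|P\setminus P'|\le100R$ such that*
$$\sum_{i\in P'}\max_v\operatorname{esc}_i(v,Z^*)\le240R.$$

*Proof.* **Step 1: the forged matrix.** Given scripts $\mathbf v=(v_i)_{i\in P}$, *target* each $i\in P$ independently with probability $1/10$. Start from the all-one matrix, and write $v_i$ along $\gamma_i$ for every targeted $i$. Then make an independent uniform set $B$ of $s$ arms dark in all rounds.

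Let $w_c(\mathbf v)$ be the probability that the strategy wastes cell $c$ on this random matrix. Since $B$ is dark, $\sum_cw_c(\mathbf v)\le R$.

**Step 2: choosing the scripts.** Consider a finite game. Agent $i\in P$ chooses $v_i$ and earns $\operatorname{esc}_i(v_i,Z)$. One further agent chooses the set $Z$ and earns $\sum_{c\in Z}(w_c(\mathbf v)-1/10)$.

Every finite game has a mixed equilibrium [11]. Let $(V_i)_{i\in P}$ and $Z$ be independent random choices forming one. Put $w_c=\mathbb E\,w_c(\mathbf V)$ and $Z^*=\{c:w_c\ge1/10\}$, so that $|Z^*|\le10R$. The last agent's optimality gives, almost surely,
$$\{c:w_c>1/10\}\subseteq Z\subseteq Z^*.\tag{1}$$
The optimality of agent $i$ then gives
$$e_i:=\mathbb E\operatorname{esc}_i(V_i,Z)=\max_v\mathbb E\operatorname{esc}_i(v,Z)\ge\max_v\operatorname{esc}_i(v,Z^*).$$
It remains to bound the sum of the $e_i$. The *full run* will mean the run on the forged matrix with scripts $\mathbf V$.

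**Step 3: deleting one player.** Let $D_i$ be the event that, in the full run, $i$ is not targeted, follows $\gamma_i$, and observes only ones. If $D_i$ fails, then one of the following occurs:

- Player $i$ is targeted. This has probability $0.1$.
- Its seed makes it leave $\gamma_i$ when fed ones. This has probability at most $0.01$.
- Its track meets an arm of $B$. This has probability at most $sT/K\le\varepsilon$.
- Some cell of its track is wasted.

The tracks are disjoint, so the probabilities of the last event sum to at most $R$. Let $P'$ contain the players for whom it has probability at most $0.01$. Then $|P\setminus P'|\le100R$, and $\Pr(D_i)\ge0.87$ for $i\in P'$.

Fix $i\in P'$. Define the *reduced run* by deleting $i$, treating it as untargeted, and keeping all other randomness. This run is independent of $(V_i,\omega_i,Z)$ and of the coin that targets $i$. Let $F_i$ be the event that $\gamma_i$ avoids $B$ and nobody visits $\gamma_i$ in the reduced run. On $D_i$, player $i$ never meets anyone. So the other players act identically in the two runs, and $F_i$ holds.

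Every cell is lit in the full run with probability at least $0.9-\varepsilon$. A cell $c\notin\gamma_i$ with $w_c\le1/10$ is therefore collected with probability at least $0.8-\varepsilon$. Intersecting with $D_i$ gives
$$\Pr(F_i\text{ holds and }c\text{ is collected in the reduced run})\ge1/2.\tag{2}$$

**Step 4: charging escapes.** Let $c_i$ be the first cell outside $\gamma_i\cup Z$ in the rehearsal with script $V_i$ and seed $\omega_i$. It exists with probability $e_i$, is independent of the reduced run, and satisfies $w_{c_i}\le1/10$ by (1). By (2), the following event has probability at least $e_i/20$: player $i$ is targeted, $c_i$ exists, $F_i$ holds, and $c_i$ is collected in the reduced run.

On this event, let $c$ be the first off-track cell of the rehearsal that is lit and holds at most one player in the reduced run. Either $c=c_i$, or $c$ comes earlier and belongs to $Z$.

Up to the choice of arms in the round of $c$, the full run is the rehearsal and the reduced run played together. To see this, induct over the earlier rounds. When $i$ is on its track, it is alone and observes its script. When it is off its track, its cell is dark or already holds two other players. It then observes $0$ and changes nobody's observation. Finally, the two matrices differ only on $\gamma_i$, which the other players never visit.

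Thus $i$ plays $c$ in the full run. Either it is one of exactly two players on a lit cell, or it is alone on $c$. In the second case $c\ne c_i$, so $c\in Z^*$. The number of players to whom the first case ever happens is at most twice the number of wasted cells. The number to whom the second ever happens is at most $|Z^*|$. Hence
$$\sum_{i\in P'}e_i/20\le2R+10R.\qquad∎$$

### 3.3 Proof of the main theorem

*Proof of Theorem 1.* Let $\mathcal T$ be the set of rounds containing no cell of $Z^*$. Then $|\mathcal T|\ge T-10R=T/2$. For a set $B$ of $s$ arms, define
$$r^B_t(a)=\mathbf 1\{t\in\mathcal T,\ a\notin B\}.$$

Fix $B$ and $i\in P'$. In an auxiliary run on $r^B$, replace $i$ by a dummy that always follows $\gamma_i$. Let $v$ be the dummy's sequence of observations. It is independent of $\omega_i$.

Suppose that the rehearsal with script $v$ and seed $\omega_i$ stays in $\gamma_i\cup Z^*$. We claim that, in the true run on $r^B$, player $i$ follows this rehearsal and the others follow the auxiliary run. Induct over rounds. In a round of $\mathcal T$, the rehearsal is on $\gamma_i$, so the true and auxiliary actions coincide and $i$ observes $v_t$. In any other round, every observation is $0$ in both runs and in the rehearsal.

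So, for every $B$, player $i$ is on its track throughout $\mathcal T$ with probability at least $1-\max_v\operatorname{esc}_i(v,Z^*)$.

The comparator earns $m|\mathcal T|$, so each play of an arm of $B$ during $\mathcal T$ costs one unit of regret. A uniform $B$ contains any given arm with probability $s/K$. The regret averaged over $B$ is therefore at least
$$(|P'|-240R)\,|\mathcal T|\,\frac sK\ \ge\ 0.98\cdot\frac T2\cdot\frac{ms}K\ >\ \frac T{20},$$
since $ms/K\ge1/2$. This contradicts the choice of the strategy. ∎

## 4 A learner updated once per epoch

### 4.1 Rounding into single arms and pairs

Let $y\in(0,1)^K$ have sum $m$, and put $u_a=\min\{y_a,1-y_a\}$. Call arm $a$ *low* if $y_a\le1/2$, and *high* otherwise. For $x\in\mathbb R^K$, put
$$\bar x=\frac{\sum_au_ax_a}{\sum_au_a},\qquad \mathcal V(x)=\sum_au_a(x_a-\bar x)^2.$$
An *allocation* gives every player one arm or a pair of arms, with no arm used twice. An arm has *occupancy* $1$ if it is given alone, $1/2$ if it is in a pair, and $0$ otherwise.

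**Lemma 7 (Rounding).**

(i) *There is a random $y'\in[0,1]^K$ with mean $y$ and sum $m$ such that $y'_a\ge1/2$ on high arms and at most one coordinate lies in $(0,1/4]$.*

(ii) *There is a random allocation with mean occupancy $y$ such that, for every $x$,*
$$\mathbb E\sum_{\text{pairs }\{a,b\}}(x_a-x_b)^2\ge\mathcal V(x)/3.$$

*Proof.* Start with one bin per arm. Merge two low bins, or two high bins, as long as their combined $u$-weight is at most $1/2$. Let the final weights be $W_1,\ldots,W_n\le1/2$, with sum $W$. At most one bin of each kind has weight at most $1/4$, so $n\le4W+2$.

The total low weight minus the total high weight is an integer, because $\sum_ay_a=m$. Hence $W_j=\operatorname{dist}(W_j,\mathbb Z)\le W-W_j$. It follows that
$$W_j\le W/2,\qquad n\max_jW_j\le3W.\tag{3}$$

Independently in each bin, choose a representative $a_j$ with probabilities $u_a/W_j$. In a low bin, set $y'_{a_j}=W_j$ and the other coordinates to $0$. In a high bin, set $y'_{a_j}=1-W_j$ and the others to $1$. This proves (i).

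For (ii), match the bins uniformly at random, leaving one out if $n$ is odd. Any two bins are matched with probability at least $1/n$. Treat matched representatives $a=a_j$ and $b=a_l$ as one item of size $\sigma=y'_a+y'_b$. Treat every other arm as an item whose size is its $y'$-coordinate. Systematic sampling rounds each size to an adjacent integer while preserving its mean and the total $m$. Give each item that many players.

Put $\mu=\min\{W_j,W_l\}$, so that $y'_a,y'_b\in[\mu,1-\mu]$. The matched item gets exactly one player with probability $\min\{\sigma,2-\sigma\}$. Split this event into the outcomes "$a$ alone", "$b$ alone" and "the pair". Their probabilities are $(y'_a-\mu,\ y'_b-\mu,\ 2\mu)$ if $\sigma\le1$, and $(1-y'_b-\mu,\ 1-y'_a-\mu,\ 2\mu)$ otherwise. Given $y'$, the mean occupancy is $y'$.

Let $\alpha_j$ and $\beta_j$ be the mean and variance of $x_{a_j}$. By (3), the expectation in (ii) is at least
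$$\frac2{3W}\sum_{j<l}W_jW_l\,\mathbb E(x_{a_j}-x_{a_l})^2=\frac2{3W}\sum_jW_j\big[(W-W_j)\beta_j+W(\alpha_j-\bar x)^2\big]\ge\frac{\mathcal V(x)}3.\qquad∎$$

### 4.2 The learner and its regret

In this section, plans and reports are delivered for free. There are $E$ epochs of $H$ rounds each. To prepare for Section 5, we multiply the observation of player $i$ in round $t$ by a fixed *mask* $\chi_{i,t}\in\{0,1\}$. Rewards are not affected. Let $G$ count the lit cells in rounds where some mask is zero.

Put $\eta=1/(384H)$. The coordinator holds scores $X\in\mathbb R^K$, initially zero. At the start of an epoch it sets $y_a=1/(1+e^{\eta(\lambda-X_a)})$, with $\lambda$ chosen so that $\sum_ay_a=m$. It draws $y'$ and an allocation from Lemma 7, and sets
$$z=(1-1/m)y'+y/m.$$
It lays intervals of lengths $z_a$ along $[0,m)$, starting with the arms for which $y'_a=0$. In each round, a shared fair coin selects one of two modes.

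- **Survey.** For a shared uniform $\xi_t\in[0,1)$, player $i$ plays the arm whose interval contains $i+\xi_t$.
- **Allocation.** A player with one arm plays it. A player with a pair $\{a,b\}$ plays $a$ with probability $1/2+\delta_t$, and $b$ otherwise. Here $\delta_t=(16H)^{-1}\sum_{t'<t}\hat d_{t'}$, summed over this epoch's allocation rounds. The term $\hat d_{t'}$ is the masked observation divided by the probability of the arm played, with sign $+$ for $a$ and $-$ for $b$.

By induction, $|\hat d_t|\le4$ and $|\delta_t|\le1/4$. Neither mode causes collisions.

Let $n_a$ count the epoch's survey plays of $a$ whose masked observation is $0$. The players report their contributions to these counts. The coordinator then adds $\hat x_a=H-2n_a/z_a$ to $X_a$.

The arms with $y'_a=0$ have total length at most $1$. All other arms but one have length at least $1/8$. So a follower's plan and report each involve only $O(1)$ arms.

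**Proposition 8 (Learning bound).** *The learner has regret $O(kH\log K+msE+G)$.*

*Proof.* Condition on the start of an epoch. Let $x_a$ be the total reward of arm $a$ in the epoch. Let $g_a$ be the part of it in rounds where some mask is zero.

*Reward.* If every $\delta_t$ were zero, the expected reward would be $\langle y,x\rangle$. Suppose that player $i$ holds $\{a,b\}$, and put $d_t=r_t(a)-r_t(b)$. Its adaptation adds, in expectation,
$$\frac1{64H}\sum_{t'<t}\chi_{i,t'}d_{t'}d_t\ \ge\ \frac{(x_a-x_b)^2-H}{128H}-\frac{g_a+g_b}{64}.$$
By Lemma 7(ii), the expected reward of the epoch is at least
$$\langle y,x\rangle+\eta\mathcal V(x)-m-\sum_ag_a.\tag{4}$$

*Potential.* Define
$$\Phi(X)=\min_\lambda\Big\{m\lambda+\eta^{-1}\sum_a\ln\big(1+e^{\eta(X_a-\lambda)}\big)\Big\}.$$
The learner's $\lambda$ is the minimizer. Put $\zeta_a=\eta(\hat x_a-\bar x)$, so that $\zeta_a\le1$. On high arms $z_a\ge1/2$, so also $\zeta_a\ge-1$. Apply $e^w\le1+w+w^2$, valid for $w\le1$, to $\zeta_a$ on low arms and to $-\zeta_a$ on high arms. This gives
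$$\ln(1-y_a+y_ae^{\zeta_a})\le y_a\zeta_a+u_a\zeta_a^2.$$
Evaluating the new minimum at $\lambda+\bar x$ yields
$$\Phi(X+\hat x)-\Phi(X)\le\langle y,\hat x\rangle+\eta\sum_au_a(\hat x_a-\bar x)^2.$$

Given $z$, the estimate $\hat x_a$ has mean in $[x_a-g_a,x_a]$ and variance at most $2H/z_a$. Hence
$$\mathbb E[(\hat x_a-\bar x)^2\mid z]\le(x_a-\bar x)^2+2Hg_a+2H/z_a.$$
Since $\sum_a(1-y_a)=s$, there are at most $2s$ low arms, and each has $u_a/z_a\le m$. The high arms contribute at most $2s$ to $\sum_au_a/z_a$. So the expected increase of $\Phi$ is at most
$$\langle y,x\rangle+\eta\mathcal V(x)+O\Big(ms+\sum_ag_a\Big).$$

The term $\eta\mathcal V(x)$ cancels against (4). Sum over epochs. For each $m$-set $S$, the final potential is at least $\sum_{a\in S}X_a$, whose expectation is at least the reward of $S$ minus $G$. Initially,
$$\eta\Phi(0)=m\ln(K/m)+s\ln(K/s)\le k\ln(eK/k).\qquad∎$$

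## 5 Communication

Assume $T\ge K$ and put $H=\lceil\sqrt{KT}\rceil$, padding the last epoch with zeros. A player *joins* the following protocol when it finishes initialization. Until then, it neither sends nor accepts words.

### 5.1 The schedule and the protocol

There are $2(m-1)$ directed *star links* between the coordinator and the followers. There are also *tree links* $i\to i+2^d$, for $i<2^d$ and $i+2^d<m$, grouped into layers by $d$. A *word* has $O(\log N)$ bits and includes its epoch and protocol step.

Joined players know a *schedule*. In this section it is drawn independently of $r$. For each round it specifies independently:

- the learner's coin and offset $\xi_t$;
- a uniform injection $\pi_t$ from players to arms, and a uniform $U_t\in[0,1]$;
- the *open* links, which with equal probabilities are none (a *clock round*), one uniform star link, or one uniform layer;
- a fair bit $h_t(e,v)$ for each link $e$ and word $v$.

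A player $i$ who *talks* plays $\pi_t(i)$, with one exception. If it is sending $v$ on an open link $e=(i\to j)$ and $h_t(e,v)=1$, it plays $\pi_t(j)$. The receiver accepts $v$ if $h_t(e,v)=0$ in each of the last $L$ rounds in which $e$ was open and it talked and observed $1$. A sender repeats its latest word.

Each epoch begins with four steps on the star links.

1. The coordinator names the last *live* epoch, if there is one.
2. Each follower returns its report for that epoch.
3. With all reports in hand, the coordinator updates the scores and sends the new plans.
4. Each follower acknowledges its plan.

If all acknowledgments arrive within the epoch, the epoch is live and the coordinator becomes *alerted*. Call this moment the *alarm*. Alerted players send an alarm word on their tree links, and accepting it alerts the receiver. The work of an epoch that is not live is discarded.

Once alerted, a player keeps a counter for each $\ell\ge0$. It counts the clock rounds with $U_t\le2^{-\ell}$ in which the player talks and observes $1$. The player's *level* $\ell_i$ is the least $\ell$ whose counter is below $L^4$. Unalerted players have level $0$. Alerts and counters are reset in every epoch.

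Player $i$ talks if $U_t\le2^{1-\ell_i}$, and otherwise follows its plan. Its mask is $\chi_{i,t}=\mathbf 1\{U_t>2^{2-\ell_i}\}$. It treats each round with mask zero as if it had followed the plan and observed $0$. This includes the rounds before the plan arrived.

### 5.2 Communication costs

**Proposition 9.** *The regret is at most $\widetilde O(k\sqrt{KT})$ plus $K$ times the expected mass of the rounds before all players have joined.*

*Proof.* **Words.** Compare the protocol with a run in which receivers test only words that have been sent. In that run, the bits of a word are never consulted before it is sent. So a given unsent word passes a given test with probability at most $2^{-L}$. There are $N^{O(1)}$ words and tests, so the two runs agree w.h.p. Sending interval endpoints to precision $N^{-10}$ changes some action with probability $O(N^{-8})$. We may ignore both kinds of error.

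A word being sent is accepted after at most $L$ further positive observations on its open link, provided the sender talks.

**Timing.** Consider a fictitious run in which joined players always talk. The bits of each sent word are fresh fair coins, whatever the word says. Initialization does not use the learner's randomness. Thus the joining times, acceptance times, levels and $(U_t)$ can be generated independently of the learner's randomness. Call these data the *timing*.

After everyone has joined, a star link makes progress in round $t$ with probability $\bar r_t/(12(m-1))$. A tree link does so with probability $\Omega(\bar r_t/\log m)$. So, w.h.p., the four steps consume mass $O(mL)$, and everyone is alerted within mass $L^3$ of the alarm unless the epoch ends first.

Let $\sigma_t$ be the mass from the alarm to the start of round $t$. Counter $\ell$ increases with probability $2^{-\ell}\bar r_t/3$. Hence, w.h.p., every counter $\ell$ is below $L^4$ while $\sigma_t<2.7\cdot2^\ell L^4$, and has reached $L^4$ once $\sigma_t>3.3\cdot2^\ell L^4$. Consequently, everyone is alerted before anyone leaves level $0$, and any two levels differ by at most one.

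On this event the real run has the same timing, by induction over rounds. Indeed, all joined players talk until everyone is alerted. Afterwards, a player at level $\ell$ needs only the rounds with $U_t\le2^{-\ell}$ to update its level, and everybody talks in those rounds.

Moreover, if $\chi_{i,t}=1$ for some $i$, then nobody talks in round $t$. So the masked observations are exactly those of the learner in Section 4.

**Before the alarm.** Once everyone has joined, at most one player deviates from $\pi_t$ in each round. The expected waste in round $t$ is then at most $(s+2)\bar r_t$. This totals $O(msL)$ per epoch, whether or not the epoch is live.

**After the alarm.** If some mask is zero in round $t$, then $U_t\le14L^4/\sigma_t$ on the event above. The expected number of lit cells in such rounds is therefore, per epoch, at most
$$K\,\mathbb E\sum_t\bar r_t\min\{1,14L^4/\sigma_t\}+O(1)=\widetilde O(K).$$

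Condition on the timing. Delete the epochs that are not live, and zero the rewards before each alarm. Apply Proposition 8 to this matrix. After the alarms, the players earn at least the learner's reward minus $G$, and $\mathbb E\,G$ is $\widetilde O(K)$ per epoch. There are $O(\sqrt{T/K})$ epochs and $ms\le kK$, which gives the claimed bound. ∎

## 6 Initialization

### 6.1 The table and the gossip protocol

Put $M=N^8$, $p=1/(2L)$ and $q=L^2$. An *address* is a pair $(j,\nu)$, with $j$ a follower and $\nu\in[M]$. The public table contains the following independent objects:

- a *beacon* $b_{j,\nu}\in\{0,1\}^T$ for each address;
- $M$ rows. Row $J$ contains a schedule and a *reply* $\varphi_{J,i,\alpha}\in\{0,1\}^T$ for each player $i$ and each $\alpha$ that is an address or the symbol $\bot$.

All beacon and reply bits are independent Bernoulli$(p)$. W.h.p. the table has the *list property*: for any $q$ rounds, fewer than $q$ beacons vanish on all of them. Indeed, the failure probability is at most $(TmM)^q(1-p)^{q^2}\le(TmMe^{-L/2})^q$.

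The coordinator privately draws a uniform $J\in[M]$ and is initially the only *informed* player. Each follower $j$ privately draws a uniform $\nu_j\in[M]$.

**Movement.** A player is either free or *camped* at an arm, and is initially free. A camper has a current string, and *sits* on its arm when that string's bit for the round is $1$. In all other cases a player *roams*. An uninformed roamer plays a private uniform arm. An informed roamer does so with probability $1/2$, and otherwise plays $\pi_t(i)$.

On observing $1$ at a private uniform arm, a player starts a new *session* with probability $L^{-7}$. It then camps at that arm and ends any old session. Observing $1$ while sitting is a *hit*. A session ends after $L^5$ hits.

**Handshake.** An uninformed camper $j$ uses the string $b_{j,\nu_j}$.

An informed camper $i$ uses $\varphi_{J,i,\bot}$ until the $q$-th hit of its session. It then lists the addresses whose beacons vanish at these hits. It chooses each listed address with probability $1/q$, and $\bot$ with the remaining probability. With this choice $\alpha$, it uses $\varphi_{J,i,\alpha}$ for the rest of the session.

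An uninformed player $j$ adopts row $J'$ when some reply $\varphi_{J',i,(j,\nu_j)}$ vanishes at its last $q$ hits. It then becomes informed and ends its session.

**Joining.** Put $Q=\lceil K/m\rceil L^{23}$. An informed player counts the ones that it observes when roaming to $\pi_t(i)$. At count $LQ$ it stops camping for good. At count $L^2Q$ it joins.

### 6.2 Reference initialization and its guarantee

In the *reference run*, uninformed players test only row $J$, and informed players list only the drawn addresses $(j,\nu_j)$. Overlong lists are truncated.

**Proposition 10.** *Fix $r$, and then sample the table. W.h.p., in the reference run, the rounds before all players have joined have mass $\widetilde O(K/m)$.*

*Proof.* Future bits of the strings are never consulted, and different players use different strings. So, until someone joins, the players act independently given the past and $\pi_t$. Each camper sits with probability $p$.

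**Congestion.** Say that a *breakdown* occurs if, before anyone joins, some arm has more than $L$ campers or some list is too long. Before a breakdown or a join, all players other than a given one avoid a given arm with probability at least
$$(1-p)^L\,(1-1/K)^{m-1}/2\ge1/12.$$
Hence a camper makes a hit at each lit cell of its arm with probability at least $p/12$. A player who has not stopped camping starts a session at a given lit cell with probability between $L^{-7}/(48K)$ and $L^{-7}/K$.

During this time, w.h.p., every session ends within $L^7$ lit cells of its arm. Each lit cell starts at most one session, with probability at most $L^{-7}$. So, w.h.p., any $L^7+1$ consecutive lit cells of an arm start fewer than $L$ sessions. Together with the list property, this makes a breakdown negligible.

**Spreading the index.** Ignore the stopping rules for now. Divide time into *periods* of mass between $L^5$ and $L^5+1$, followed by a remainder. Within a period, divide the lit cells of each arm into consecutive *chunks* of $2L^4+2$ cells. There are at least $KL^5/(2L^4+2)-K\ge K$ complete chunks.

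Condition on the start of a period with $I$ informed players. Fix a chunk, an informed player $i$ and an uninformed player $j$. Consider the event that:

- the last session that $j$ starts in the period starts at the chunk's first cell;
- the last session that $i$ starts in the period starts at its second cell;
- $j$ is informed by the end of the period.

The two starts each have conditional probability $\Omega(L^{-7}/K)$. The chance that a given player starts a later session in the period is at most $L^{-7}(L^5+1)=o(1)$. Neither session can reach $L^5$ hits within the chunk.

If $j$ becomes informed early, nothing more is needed. Otherwise, with probability $1-o(1)$, player $i$ makes $q$ hits in the next $L^4$ cells. The beacon of $j$ vanishes at these hits, so $i$ chooses the address of $j$ with probability $1/q$. With probability $1-o(1)$, player $j$ then makes $q$ hits in the last $L^4$ cells. The reply of $i$ vanishes at those hits, so $j$ becomes informed.

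The event thus has probability at least $cL^{-16}K^{-2}$, for an absolute $c>0$, minus the conditional probability of a breakdown.

Let $\Delta$ be the number of these events that occur. Each cell starts at most one session, so each player takes part in at most one event. Therefore $\Delta\le I$, and at least $\Delta$ players become informed. Up to the breakdown terms,
$$\mathbb E\Delta\ge cL^{-16}I(m-I)/K.$$
The potential $\phi=m/I-1$ falls by at least $m\Delta/(2I^2)$. After taking expectations the breakdown terms are negligible, so
$$\mathbb E\phi_{\rm next}\le\Big(1-\frac{cm}{2KL^{16}}\Big)\mathbb E\phi+\text{negligible}.$$
After $\lceil K/m\rceil L^{17}$ periods, $\mathbb E\phi$ is negligible. Since $\phi\ge1/m$ while anyone is uninformed, w.h.p. everyone is informed by mass $Q$.

**Joining.** A player's count increases in round $t$ with probability at most $\bar r_t$. So w.h.p. nobody stops camping before mass $Q$, which justifies ignoring the stopping rules above.

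Before a breakdown or a join, each informed player's count increases with probability at least $\bar r_t/48$. So w.h.p. everyone stops camping by mass $O(LQ)$, and this happens before anyone joins.

From then on, a player who has not joined counts with probability at least $\bar r_t/(6e)$, from clock rounds alone. This holds because joined players keep talking until the first alarm, and an alarm needs everyone to have joined. Hence all players join by mass $O(L^2Q)$, unless the game ends first. ∎

## 7 Proof of the upper bound

*Proof of Theorem 2.* If $T\le K$, a fixed assignment has regret at most $kT\le k\sqrt{KT}$. So assume $T>K$. For each fixed binary $r$, Propositions 9 and 10 bound the regret of the reference run, averaged over tables, by $\widetilde O(k\sqrt{KT}+K^2/m)$. We transfer this bound to the actual protocol with one fixed table. All regrets lie in $[-N,N]$.

*Beacons.* Average the reference regret over the rows and the private draws. The result is a function of the beacons. Each beacon is drawn with probability $1/M$, so changing it changes this function by at most $2N/M$. By McDiarmid's inequality, the function exceeds its mean by more than $1$ with probability at most $\exp(-M/(2mN^2))$.

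*Rows.* Fix beacons with the list property, and now let informed players list all addresses. When the rows are random, this does not change the law of the actions. Each listed drawn address is still chosen with probability $1/q$. A reply to any other address supplies fresh bits that nobody tests, just as the reply to $\bot$ does.

Given $J$, the expected regret of this run depends only on row $J$. By Hoeffding's inequality, its average over the $M$ rows exceeds its mean by more than $1$ with probability at most $\exp(-M/(2N^2))$.

*Wrong rows.* The actual protocol differs from the preceding run only if a row $J'\ne J$ passes a test. Fix $J$, its row, the beacons and a follower $j$. Let $f_\nu$ be the private probability, given $\nu_j=\nu$, that some wrong row passes a test on the hits of $j$ in the preceding run.

That run reads no wrong row. So $f_\nu$ depends only on the wrong replies to address $(j,\nu)$. The $f_\nu$ are thus independent, lie in $[0,1]$, and have mean at most $MmT(1-p)^q$, which is negligible. By Hoeffding's inequality, their average exceeds $N^{-3}$ with probability at most $\exp(-MN^{-6})$. If this happens for no $j$ and $J$, wrong rows add at most $1$ to the regret.

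Each of the three exceptional probabilities is at most $e^{-N^2}$. A union bound over the $2^N$ binary matrices and over $j$ and $J$ leaves one table that has the list property and works for every matrix.

Finally, if $K\le m^2$ then $K\le2mk$, so $K^2/m\le2kK\le2k\sqrt{KT}$. ∎

## 8 Shared randomness shortens the linear phase

With shared randomness the tracks are hidden from the adversary, and signals cannot be forged. A small group of players can then watch all the arms.

*Proof of Theorem 3.* Put $\epsilon=(\sqrt m\,L^3/T)^{1/6}$ and $Q=\sqrt m\,L^2/\epsilon^3$. We show that the regret is $O(\epsilon T\log K)$. This is trivial unless $\epsilon\le1/10$.

**Setup.** A shared uniform injection gives each player a *home* arm. The remaining arm is the *spare*. Divide the arms into at most $\lceil\sqrt K\rceil$ groups of size at most $\lceil\sqrt K\rceil$. Appoint a different player as the *watcher* of each group. Use epochs of length $H=\lceil\epsilon^2T\rceil$.

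Each round has each of the following types with probability $\epsilon$, and is otherwise a *play round*.

- **Survey.** Every watcher plays a shared uniform arm of its group. The other players take distinct remaining arms.
- **Clock.** The players follow a fresh uniform injection.
- **Mail.** One sender is chosen uniformly from the watchers and the coordinator. Its links to all other players are open, and the players talk as in Section 5.

Every round, including the play rounds defined below, wastes $O(1)$ cells. So these three types cost $O(\epsilon T)$ in total.

**Choosing an arm to leave idle.** Each watcher estimates the cumulative rewards of its arms by importance weighting. An arm is sampled with probability $\Omega(\epsilon/\sqrt m)$ per round, and $\epsilon^5T/\sqrt m\ge L^3$. By Bernstein's inequality, w.h.p. all estimates $\hat X_a$ are always within $\epsilon^2T$ of the truth.

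At the start of epoch $e$, let $a_e$ maximize $\Gamma_a-\hat X_a/(\epsilon T)$, for fresh shared standard Gumbel variables $\Gamma_a$. Then $a_e$ has probabilities proportional to $\exp(-\hat X_a/(\epsilon T))$. W.h.p. this law is within total variation $O(\epsilon)$ of exponential weights on the true totals. The standard bound for exponential weights gives
$$\mathbb E\sum_e\sum_{t\in e}r_t(a_e)\le\min_a\sum_tr_t(a)+\epsilon T\ln K+H/\epsilon+O(\epsilon T).\tag{5}$$

Each watcher sends the coordinator its group's maximizer and the integer count that determines its estimate. The coordinator computes $a_e$ and notifies the player whose home it is, if there is one. Each word makes progress with probability $\Omega(\epsilon\bar r_t/\sqrt m)$ in round $t$. As in Section 5, w.h.p. no false word is accepted, and delivery is complete once the epoch's mass reaches $Q$.

**Play rounds.** Each player estimates the epoch's mass by dividing its number of ones in the epoch's clock rounds by $\epsilon$. Since $\epsilon^3Q\ge L^2$, w.h.p. all estimates are accurate to $\epsilon Q$ up to mass $5Q$.

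Draw a fresh shared threshold $\theta$, uniform in $[2Q,3Q]$. The coordinator plays the spare while its estimate is below $\theta$. The notified player plays the spare once its estimate is at least $\theta$. In all other cases a player stays home.

In any given round, $\theta$ separates two estimates with probability $O(\epsilon)$. Such rounds cost $O(\epsilon T)$ in total. If all estimates are at least $\theta$, the waste is $r_t(a_e)$. If all are below $\theta$, the mass so far is at most $4Q$, and only the coordinator's home is uncollected. That arm is uniform, so these rounds cost $O(Q)$ per epoch, and $O(Q/\epsilon^2)=O(\epsilon T)$ in total.

For $K=m+1$, the regret equals the expected waste minus $\min_a\sum_tr_t(a)$. The result follows from (5). ∎
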